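# How Hard Is It to Share? Approximation Thresholds for Joint Placement and Scheduling of Layered Services in Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge services are often built from layers, such as base images, frozen backbones and adapters, so that different services can share storage. We determine how such sharing affects the approximability of joint service placement and request scheduling under hard storage, computation and communication capacities. We assume that the layers form a forest and that all requests have the same communication demand. Let $\rho_0=1$ and $\rho_d=1-e^{-\rho_{d-1}}$, the probability that a critical Poisson branching process survives $d$ generations. In the homogeneous case (equal service sizes and equal computation demands), the approximation threshold at each fixed depth $d$ is exactly $\rho_d$: a randomized polynomial-time algorithm attains $\rho_d-\varepsilon$ in expectation, and $\rho_d+\varepsilon$ is NP-hard. The same threshold holds for heterogeneous services that are sufficiently small relative to the capacities, and $\rho_{d+1}-\varepsilon$ is attainable for arbitrary sizes. We further show that, for small services, these are the only positive thresholds. Any class of forests that is closed under deleting layers and has unboundedly many services has threshold $\rho_d$, where $d$ is the largest depth for which it contains all forests. If there is no largest depth, every constant ratio is NP-hard.**

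***Index Terms*—mobile edge computing; service placement; request scheduling; layer sharing; hardness of approximation; approximation algorithm.**

## I. Introduction

An operator of edge clouds must decide which services each cloud stores and which cloud processes each request. He et al. [1] observed that the resources involved are of two kinds. One stored replica can support many requests, whereas every request needs its own computation and bandwidth. They proved the resulting *service placement and request scheduling (SPRS)* problem NP-hard and traced the hardness of its homogeneous case to storage. They also gave a $1/2$-approximation for that case when each cloud stores one service or has unlimited computation. Outside these conditions their objective need not be submodular.

In that model a service is indivisible. In practice, sharing continues inside the services. Container images extend common parent images, and inference models add task-specific parameters to common backbones [5]–[7]. A layer is stored once and supports every service that uses it. NP-hardness does not distinguish one level of sharing from ten. We therefore ask what fraction of the optimum an efficient algorithm can guarantee for a given sharing structure, and whether the non-sharable resources lower that fraction.

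For hierarchical sharing with homogeneous or small services, the answer is given by the sequence

$$\rho_0=1,\qquad \rho_d=1-e^{-\rho_{d-1}}. \tag{1}$$

Its next terms are approximately $0.632$, $0.469$, $0.374$ and $0.312$, and $\rho_d\sim 2/d$. Each level of sharing costs exactly one step of this recursion. Hard computation capacities cost nothing further.

### A. Related Work

Several works extend SPRS with indivisible services. Farhadi et al. [2] add a second time scale and a budget, and obtain a constant factor under conditions on the instance. Poularakis et al. [3] treat several resources by randomized rounding, with bounded capacity violations. Pasteris et al. [4] consider storage constraints alone. They obtain $(1-1/e)/4$ for arbitrary sizes and a ratio approaching $1-1/e$ for small services.

Layer-aware placement is studied in [5], [6]. The closest guarantee is that of Qu et al. [7], who consider storage constraints with shared parameter blocks. They obtain $(1-\varepsilon)/2$ when the number of shared blocks is constant, and argue that arbitrary sharing admits no constant factor. We allow unboundedly many shared layers, and we enforce computation and communication capacities as well.

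With a single budget, one level of sharing contains maximum coverage, whose threshold is $1-1/e$ [8]. Constant factors for two-level costs appear in [10]. Deeper trees lead to group Steiner and submodular orienteering problems [11]–[16], where the cited results concern logarithmic orders of growth. To our knowledge, exact thresholds for layered service placement were not known.

Our proofs use several existing ideas. Recursive composition of covering instances and random-subtree gap examples come from [12], [13], and the tree sampling is that of Garg, Konjevod and Ravi [11]. The map $\alpha\mapsto1-e^{-\alpha}$ is familiar from continuous greedy [17] run with an approximate oracle. Exponential weighting of marginal gains follows [18], [19], and splitting a global error into errors at tree nodes follows counterfactual regret minimization [20]. We enforce capacities by partial enumeration [22] and monotone contention resolution [23].

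### B. Summary of Contributions

Throughout, layers form a forest, requests have equal communication demands, and no capacity is violated.

1) We prove that ratio $\rho_d+\varepsilon$ is NP-hard at every fixed depth $d$, even for services that are both homogeneous and arbitrarily small (Theorem III.1).

2) We give a randomized algorithm with expected ratio $\rho_d-\varepsilon$ for homogeneous services with arbitrary capacities, and for sufficiently small heterogeneous services (Theorem IV.6). The homogeneous problem of [1] is the case $d=1$.

3) For arbitrary service sizes and computation demands at fixed depth, we attain $\rho_{d+1}-\varepsilon$ (Theorem V.1). This is within one level of the hardness bound.

4) For small services, we determine the threshold of every class of forests that is closed under deleting layers and has unboundedly many services (Theorem V.2). It always lies in $\{\rho_1,\rho_2,\dots\}\cup\{0\}$, and it can be positive even when the depth is unbounded.

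**Roadmap.** Section II defines the problem. Section III proves the hardness result, and Section IV gives the matching algorithm. Section V treats arbitrary sizes and unbounded depth. Section VI concludes.

## II. Problem Formulation

### A. System Model

There is a set $N$ of edge clouds and a set $U$ of users, each with one request. User $u$ lies in the cell of cloud $n_u$ and requests service $l_u\in L$. It may be served at cloud $n$ only if $a_{un}=1$. Cloud $n$ has storage capacity $R_n>0$, computation capacity $W_n>0$ and integer communication capacity $K_n$. Serving $u$ at $n$ uses $\omega_{l_u}>0$ units of computation at $n$ and one unit of communication at $n_u$.

The *layers* form a rooted forest $\mathcal F$ whose leaves are the services. Layer $v$ has size $r_v\ge0$. The *image* of a service is the path from its root to it, and a cloud must store the whole image to provide the service. For $X\subseteq L$, let $r(X)$ be the total size of the union of the images of $X$. The *depth* of $\mathcal F$ is the largest number of layers in an image. We write $\mathrm{pa}(v)$ for the parent of $v$. All data are rational.

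### B. Optimization Formulation

Let $x_{vn}$ indicate that cloud $n$ stores layer $v$, and let $y_{un}$ indicate that it serves user $u$. The *Layered SPRS* problem is

$$
\begin{aligned}
\max\ & \textstyle\sum_{u,n}y_{un}\\
\text{s.t. }& \textstyle\sum_n y_{un}\le1 &&\forall u,\\
& \textstyle\sum_v r_vx_{vn}\le R_n,\quad \sum_u\omega_{l_u}y_{un}\le W_n &&\forall n,\\
& \textstyle\sum_{u:n_u=n}\sum_{n'}y_{un'}\le K_n &&\forall n,\\
& y_{un}\le a_{un}x_{l_un} &&\forall u,n,\\
& x_{vn}\le x_{\mathrm{pa}(v)n} &&\forall n,\ \text{non-root }v,\\
& x_{vn},y_{un}\in\{0,1\}.
\end{aligned}\tag{2}
$$

We denote its optimum by OPT and distinguish two cases.

- An instance is *homogeneous* if $r(\{l\})=\omega_l=1$ for all $l$. Individual layer sizes and capacities remain arbitrary.
- An instance is *$\delta$-small* if $r(\{l\})\le\delta R_n$ and $\omega_l\le\delta W_n$ for all $l$ and $n$.

A family of instances has *threshold* $\rho$ if, for every $\varepsilon>0$, a randomized polynomial-time algorithm has expected ratio $\rho-\varepsilon$, while ratio $\rho+\varepsilon$ is NP-hard. For small services, the algorithm may require $\delta$ to be small in terms of $\varepsilon$ and the family, and the hardness must hold for every $\delta>0$.

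*Remark:* The sequence (1) is decreasing, and $1-e^{-s}\ge s/(1+s)$ gives $\rho_d\ge1/(d+1)$. The expansion $1/(1-e^{-s})=1/s+1/2+O(s)$ gives $\rho_d\sim2/d$.

## III. Complexity Analysis

**Theorem III.1.** Fix $d\ge1$ and $\varepsilon,\delta>0$. It is NP-hard to distinguish $\mathrm{OPT}=|N|$ from $\mathrm{OPT}\le(\rho_d+\varepsilon)|N|$ on instances of depth $d$ that are both homogeneous and $\delta$-small. This holds even if all clouds have the same capacities and computation never binds.

The idea is to nest a hard coverage instance inside itself. On a negative instance, the stored layers relevant to a given cell do essentially no better than a branching process with Poisson(1) offspring. We choose the layer sizes so that moving storage between depths cannot help.

### A. Nested Coverage Instances

We start from the following extension of Feige's theorem [8].

**Lemma III.2** ([9, Proposition 3.2])**.** Fix $M>1$ and $0<\eta<1/e$. Given an integer $k$ and a family $\mathcal S$ of subsets of a finite set $E$, it is NP-hard to distinguish the following cases.

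- *Yes:* some $k$ sets cover $E$.
- *No:* for every $j\le Mk$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\eta$ of $E$.

Take a rational $\eta<\min\{1/e,\varepsilon/(4d)\}$ and $M=\ln(1/\eta)$. The No bound then holds for all $j$, because it exceeds 1 when $j>Mk$. Instances with $k<1/\delta$ can be decided by enumeration, so assume $k\ge1/\delta$. Fix an odd $t$ with $M^{t+1}/(t+1)!\le\eta$.

*Construction:* For $h=0,\dots,d$ we define a set $E_h$ and, for each sequence in $\mathcal S^h$, a subset of $E_h$ that the sequence *covers*. The set $E_0$ is one point, covered by the empty sequence.

Given $E_{h-1}$, let $p$ be the least prime that is at least $\max\{|\mathcal S|,|E_{h-1}|/\eta\}$. Identify the members of $\mathcal S$ with distinct elements of $\mathbb F_p$. Choose a map $\pi:\mathbb F_p\to E_{h-1}$ whose fibers have size at most $(1+\eta)p/|E_{h-1}|$. Let

$$E_h=E\times\{\text{polynomials over }\mathbb F_p\text{ of degree less than }t\}.$$

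The sequence $(S_1,\dots,S_h)$ covers $(e,\psi)$ if $e\in S_1$ and $(S_2,\dots,S_h)$ covers $\pi(\psi(S_1))$. Since $d$, $t$ and $\eta$ are constants, the construction has polynomial size.

For $X\subseteq\mathcal S^h$, let $\mathrm{cov}_h(X)$ be the fraction of $E_h$ covered by $X$. Let $m_j(X)$ be the number of distinct prefixes of length $j$ in $X$, divided by $k^j$.

**Lemma III.3.** For each $h\le d$ there are positive rationals $b_h,c_{h,1},\dots,c_{h,h}$, depending only on $h$ and $\eta$, such that

$$b_h+\sum_{j=1}^hc_{h,j}\le\rho_h+4h\eta$$

and, in the No case, every $X\subseteq\mathcal S^h$ satisfies

$$\mathrm{cov}_h(X)\le b_h+\sum_{j=1}^hc_{h,j}\,m_j(X). \tag{3}$$

*Proof.* Take $b_0=1$, and let $h\ge1$. Write $X_S$ for the set of tails of the sequences in $X$ that begin with $S$. For uniform $\psi$, let $A_S$ be the event that $X_S$ covers $\pi(\psi(S))$. These events are $t$-wise independent, and their probabilities satisfy $y_S\le(1+\eta)\,\mathrm{cov}_{h-1}(X_S)$.

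We first show, by an argument as in [24], that for every $e\in E$,

$$\Pr\Big[\bigcup_{S\ni e}A_S\Big]\le1-\prod_{S\ni e}(1-y_S)+\eta. \tag{4}$$

If $\sum_{S\ni e}y_S\ge M$, the right side is at least 1. Otherwise, apply the Bonferroni upper bound of order $t$ to the events $A_S$, and the lower bound of order $t+1$ to fully independent events with the same probabilities. The first $t$ terms agree, and the remaining term is at most $M^{t+1}/(t+1)!\le\eta$. This proves (4).

The average of $1-\prod_{S\ni e}(1-y_S)$ over $e$ is the expected fraction of $E$ covered when each $S$ is chosen independently with probability $y_S$. By the No bound and Jensen's inequality, it is at most $1-\exp(-\sum_Sy_S/k)+\eta$. Put $\mu=\sum_S\mathrm{cov}_{h-1}(X_S)/k$. Since $1-e^{-(1+\eta)\mu}\le(1+\eta)(1-e^{-\mu})$, we obtain

$$\mathrm{cov}_h(X)\le1-e^{-\mu}+3\eta.$$

Applying the induction hypothesis to each nonempty $X_S$ gives

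$$\mu\le b_{h-1}m_1(X)+\sum_{j=1}^{h-1}c_{h-1,j}\,m_{j+1}(X).$$

Now take the tangent to $1-e^{-\mu}+3\eta$ at $\mu=\rho_{h-1}$ and round its coefficients up slightly. This gives rationals $b_h>0$ and $s\in(0,1]$ with

$$1-e^{-\mu}+3\eta\le b_h+s\mu\quad(\mu\ge0),\qquad b_h+s\rho_{h-1}\le\rho_h+4\eta.$$

Set $c_{h,1}=sb_{h-1}$ and $c_{h,j+1}=sc_{h-1,j}$. Then (3) holds, and the new coefficients sum to at most $b_h+s(\rho_{h-1}+4(h-1)\eta)\le\rho_h+4h\eta$. □

### B. Reduction to Layered SPRS

*Proof of Theorem III.1.* The layers are the nonempty sequences over $\mathcal S$ of length at most $d$, ordered by the prefix relation. Give a layer of length $j$ the size $c_{d,j}/k^j$, and set $R=\sum_jc_{d,j}$. Then

$$r(X)=\sum_{j=1}^dc_{d,j}\,m_j(X).$$

All images have the same size, which is at most $R/k\le\delta R$. We may rescale storage so that this size is 1.

Create one cloud for each point of $E_d$, with storage $R$ and communication capacity 1. For every service covering that point, put a user requesting the service in that cloud's cell. Let one fixed cloud be the only candidate for all users. Set $\omega_l=1$ and $W_n=\max\{|U|,1/\delta\}$. Then

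$$\mathrm{OPT}/|N|=\max\{\mathrm{cov}_d(X):r(X)\le R\}.$$

In the Yes case, let $\mathcal S_*$ be a cover by $k$ sets. The set $X=\mathcal S_*^d$ has $r(X)=R$, and it covers $E_d$ by induction on the depth. In the No case, Lemma III.3 bounds the coverage of every feasible $X$ by $b_d+R\le\rho_d+4d\eta\le\rho_d+\varepsilon$. □

## IV. Efficient Algorithms

We first move computation from the objective into a budget, which restores submodularity. We then optimize over a tree of placement decisions and round the result within the capacities.

### A. Request Scheduling under Reservations

A *reservation* $(n,l,k)$, with $1\le k\le|U|$, lets cloud $n$ serve up to $k$ requests for $l$. Its *quota* is $k$ and its *load* is $k\omega_l$. Lists of reservations may contain repeated entries, which we treat as distinct. A list is *feasible* if, at each cloud $n$, its services $X$ satisfy $r(X)\le R_n$ and its total load is at most $W_n$.

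*Graph construction:* We modify the scheduling network of [1]. A source feeds cell $n$ through a link of capacity $K_n$, and each cell feeds its users through unit links. User $u$ has a unit link to every reservation $(n,l_u,k)$ with $a_{un}=1$. Each reservation has a link to its own sink, with capacity equal to its quota. Let $f(S)$ be the maximum flow to the sinks of the list $S$.

**Lemma IV.1.**

(i) The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le|U|$.

(ii) A feasible list $S$ yields a solution of (2) of value $f(S)$ in polynomial time.

(iii) Some feasible list $O^*$, with at most one reservation per cloud and service, has total quota OPT. If its reservations are split into smaller ones and some are discarded, the value of $f$ equals the remaining quota.

*Proof.* In (i), only submodularity needs an argument, which is classical [25]. Build the network on any finite list containing $S$ and $S'$. Then $f(S)$ is the least capacity entering a node set that contains the sinks of $S$ and excludes the source. Let $Z$ and $Z'$ attain this minimum for $S$ and $S'$. Then $Z\cup Z'$ and $Z\cap Z'$ are admissible for $S\cup S'$ and $S\cap S'$, and cut capacity is submodular.

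For (ii), store the required images and schedule by an integral maximum flow. For (iii), let the quotas be the numbers of requests served in an optimal solution. Its schedule fills every remaining quota. □

### B. Submodular Maximization on a Tree

In this subsection $\mathcal T$ is any rooted tree, with node set $V$, root $o$ and height at most $H$, counted in edges. The function $f$ is any monotone submodular function on $2^V$ with $f(\emptyset)=0$. Write $f(Y\mid A)=f(Y\cup A)-f(A)$, and let

$$Q=\{z\in[0,1]^V:\ z_o=1,\ z_c\le z_{\mathrm{pa}(c)}\ \text{for all }c\ne o\}.$$

Given $z\in Q$, *keep* each non-root node $c$ independently with probability $p_c=z_c/z_{\mathrm{pa}(c)}$, where $0/0=0$. Let $Y_v$ consist of $v$ and all nodes reached from it by descending through kept nodes. Then $\Pr[v\in Y_o]=z_v$. Define $F(z)=\mathbb Ef(Y_o)$.

The next lemma gives a direction of progress whenever $F(z)$ is less than $\rho_H$ times the value of a subtree. The direction does not depend on that subtree.

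**Lemma IV.2.** Given $z\in Q$, one can sample a vector $g\in\mathbb R^V$, using polynomial time and polynomially many evaluations of $f$, such that $\langle g,z\rangle=0$ and $\|g\|_2\le2|V|f(V)$ always hold, and

$$F(z)+\mathbb E\langle g,\mathbf 1_O\rangle\ge\rho_Hf(O) \tag{5}$$

for every subtree $O$ containing $o$.

*Proof.* Let $h(v)$ be the height of $v$. For an internal node $v$, put $\alpha_v=\rho_{h(v)-1}$. For $t\in[0,1]$, form $S_v(t)$ from $\{v\}$ by adding $Y_c$ independently with probability $tp_c$ for each child $c$. Let $S_v^c(t)$ be the same set with the contribution of $c$ omitted.

*Definition of $g$.* Set $(A_o,\theta_o)=(\emptyset,1)$. For each child $c$ of $v$, draw a fresh uniform $t\in[0,1]$ and fresh copies of $S_v^c(t)$ and $Y_c$, and set

$$A_c=A_v\cup S_v^c(t),\qquad\theta_c=\theta_ve^{\alpha_v(t-1)},\qquad q_c=\theta_cf(Y_c\mid A_c).$$

Define $g$ by

$$\langle g,\chi\rangle=\sum_{c\ne o}q_c\,(\chi_c-p_c\chi_{\mathrm{pa}(c)})\qquad(\chi\in\mathbb R^V).$$

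Then $\langle g,z\rangle=0$. The norm bound follows from $0\le q_c\le f(V)$.

*One node.* Fix $O$ and let $\chi=\mathbf 1_O$. For $v\in O$, let $O_v$ be the part of $O$ at or below $v$. For $A\subseteq V$, define

$$D_v(A)=\rho_{h(v)}f(O_v\mid A)-\mathbb Ef(Y_v\mid A).$$

This vanishes at leaves of $\mathcal T$. Now fix $A$ and an internal node $v\in O$, and write

$$\alpha=\alpha_v,\qquad\phi(t)=\mathbb Ef(S_v(t)\mid A),\qquad m_c(t)=\mathbb Ef(Y_c\mid A\cup S_v^c(t)).$$

The expectation $\phi$ is multilinear in the inclusion probabilities $tp_c$, so $\phi'(t)=\sum_cp_cm_c(t)$.

For a child $c\in O$, we have $\rho_{h(c)}\ge\alpha$ and $S_v^c(t)\subseteq S_v(t)$. Hence

$$m_c(t)+\mathbb ED_c(A\cup S_v^c(t))=\rho_{h(c)}\,\mathbb Ef(O_c\mid A\cup S_v^c(t))\ge\alpha\,\mathbb Ef(O_c\mid A\cup S_v(t)).$$

Sum over the children of $v$ in $O$. Since $v\in S_v(t)$, submodularity and monotonicity show that the right sides total at least

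$$\alpha\,\mathbb Ef(O_v\mid A\cup S_v(t))\ge\alpha\big(f(O_v\mid A)-\phi(t)\big).$$

Therefore, with $c$ ranging over children of $v$,

$$\alpha f(O_v\mid A)\le\alpha\phi(t)+\phi'(t)+\sum_c(\chi_c-p_c)m_c(t)+\sum_{c\in O}\mathbb ED_c(A\cup S_v^c(t)).$$

Multiply by $e^{\alpha(t-1)}$ and integrate over $[0,1]$. The left side becomes $\rho_{h(v)}f(O_v\mid A)$. The first two terms on the right give $\phi(1)-e^{-\alpha}\phi(0)\le\mathbb Ef(Y_v\mid A)$. Thus

$$D_v(A)\le\int_0^1e^{\alpha(t-1)}\Big[\sum_c(\chi_c-p_c)m_c(t)+\sum_{c\in O}\mathbb ED_c(A\cup S_v^c(t))\Big]dt. \tag{6}$$

*The whole tree.* Let $\Delta_v=\mathbb E[\theta_vD_v(A_v)]$. Put $A=A_v$ in (6), multiply by $\theta_v$ and take expectations. This gives

$$\Delta_v\le\sum_c(\chi_c-p_c)\,\mathbb Eq_c+\sum_{c\in O}\Delta_c.$$

Summing over $v\in O$ cancels every $\Delta_c$ with $c\ne o$ and leaves $\Delta_o\le\mathbb E\langle g,\chi\rangle$. Finally, $\Delta_o=\rho_{h(o)}f(O)-F(z)\ge\rho_Hf(O)-F(z)$. □

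**Corollary IV.3.** Let $P\subseteq Q$ be a nonempty, explicitly given rational polytope, and let $f(V)\le\Lambda$. In time polynomial in the input size, $\Lambda$ and $1/\zeta$, one can find a random $z\in P$ such that

$$\mathbb EF(z)\ge\rho_Hf(O)-\zeta$$

for every subtree $O\ni o$ with $\mathbf 1_O\in P$.

*Proof.* We use projected ascent [21]. Put $G=2|V|\Lambda$, $T=\lceil4|V|G^2/\zeta^2\rceil$ and $\lambda=\sqrt{|V|/T}/G$. Start from any $z^1\in P$. Sample $g^i$ at $z^i$, and let $z^{i+1}$ be the Euclidean projection of $z^i+\lambda g^i$ onto $P$. For $\chi=\mathbf 1_O\in P$, the identity $\langle g^i,z^i\rangle=0$ gives

$$\|z^{i+1}-\chi\|^2\le\|z^i-\chi\|^2-2\lambda\langle g^i,\chi\rangle+\lambda^2G^2.$$

Summing over $i$ yields $\frac1T\sum_{i\le T}\langle g^i,\chi\rangle\le G\sqrt{|V|/T}\le\zeta/2$. Return a uniformly random iterate and apply (5).

Each projection is a convex quadratic program. Sampling with polynomially many bits, and rounding each point to that precision before projecting, keeps the running time polynomial and adds error at most $\zeta/2$. □

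### C. Approximation Algorithm for Service Placement

Fix a rational $\varepsilon\in(0,1/8)$ and set

$$\gamma=\frac{\varepsilon^3}{4d},\qquad\delta=\frac{\varepsilon\gamma}{4}=\frac{\varepsilon^4}{16d}.$$

Call cloud $n$ *large* if $r(\{l\})\le\delta R_n$ and $\omega_l\le\delta W_n$ for all $l$.

*Menus:* A *menu* for cloud $n$ is a forest whose nodes have sizes and loads and may carry reservations at $n$. A *selection* is an ancestor-closed set of its nodes. We require two properties.

- **(M1)** The storage and load needed by the reservations in a selection are at most the selection's total size and total load.
- **(M2)** Every list of reservations at $n$ for distinct services $X$ is carried exactly by a selection with total size $r(X)$ and the same total load as the list.

The *standard menu* is $\mathcal F$ with each leaf $l$ replaced by $|U|$ sibling leaves. The $k$th carries $(n,l,k)$ and has size $r_l$ and load $k\omega_l$. Other nodes retain their sizes and have load zero. This menu has depth $d$ and satisfies both properties.

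*Tree construction:* The tree $\mathcal T$ has a root $o$ and contains *parts*. Each part is a forest attached below an *anchor* node, and has a storage budget and a computation budget.

1) A large cloud $n$ has one part, consisting of $|U|$ disjoint copies of its menu. The anchor is $o$ and the budgets are $R_n$ and $W_n$.

2) For any other cloud $n$, a *base* is a feasible list $B$ of at most $2/\delta$ reservations at $n$ for distinct services. Each base becomes a child of $o$ carrying $B$. Delete from $\mathcal F$ the layers in the images of $B$. In the homogeneous case, also delete every tree of $\mathcal F$ that $B$ does not touch. The standard menu of the remaining forest is a part with anchor $B$. Its budgets are the capacities left by $B$.

In the homogeneous case, a part below a base has depth at most $d-1$. Thus $\mathcal T$ has height at most $d$ for homogeneous or $\delta$-small instances, and at most $d+1$ in general. We evaluate $f$ on a node set through the reservations it carries. This preserves monotonicity and submodularity.

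*Polytope:* Let $P$ consist of the $z\in Q$ satisfying the following constraints. For each cloud with bases, $\sum_Bz_B\le1$. For each part with anchor $a$, and each of the two resources with node costs $c_w$ and budget $C$,

$$\sum_{w\text{ in the part}}c_wz_w\le(1+\varepsilon)Cz_a, \tag{7}$$

$$\sum_{w\text{ at or below }v}c_wz_w\le\gamma Cz_v\qquad\text{for every }v\text{ in the part}. \tag{8}$$

Constraint (7) bounds the expected cost, and (8) will bound its variance.

**Lemma IV.4.** Some subtree $O\ni o$ has $\mathbf 1_O\in P$ and $f(O)\ge(1-\varepsilon)\mathrm{OPT}$.

*Proof.* Let $O_n^*$ be the reservations of $O^*$ at cloud $n$, and let $k_n$ be their total quota. By Lemma IV.1(iii), it suffices to retain quota $(1-\varepsilon)k_n$ at every cloud with $k_n>0$.

*Large clouds.* Split $O_n^*$ into reservations of quota 1, and list them in a depth-first order of their services in $\mathcal F$. Cut this sequence greedily into maximal consecutive groups, each needing storage at most $\gamma R_n$ and load at most $\gamma W_n$. Suppose there are $m\le|U|$ groups.

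The reservations below any layer are consecutive. So a layer used by a group and also by an earlier group lies in the image of that group's first service. The storage requirements of the groups therefore sum to at most $(1+(m-1)\delta)R_n$.

Every group except the last uses more than a fraction $\gamma-\delta$ of one capacity. Adding the fractions used of both capacities gives

$$(m-1)(\gamma-\delta)\le2+(m-1)\delta.$$

Hence $m-1\le4/\gamma$ and $(m-1)\delta\le\varepsilon$. Within each group, merge the reservations for the same service, and use (M2) to represent the group in its own copy of the menu. Constraints (7) and (8) hold, and no quota is lost.

*Other clouds.* Call a layer *heavy* if the quotas of $O_n^*$ at or below it sum to more than $2\delta k_n$. The lowest heavy layers are pairwise incomparable, so there are fewer than $1/(2\delta)$ of them. Put into $B$ one reservation of $O_n^*$ at or below each. The images of $B$ then contain all heavy layers.

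In the homogeneous case, $R_n<1/\delta$ or $W_n<1/\delta$. Each tree of $\mathcal F$ touched by $O_n^*$ uses at least one unit of each resource, so fewer than $1/\delta$ trees are touched. Add to $B$ one reservation of $O_n^*$ from each. In all cases $B$ is a base.

The rest of $O_n^*$ is carried by a selection in the part below $B$, within both budgets. Its portion in any one tree of the part has quota at most $2\delta k_n$, since no heavy layer remains. For each resource, at most $1/\gamma$ portions cost more than $\gamma C$. Discard those portions. Now (7) and (8) hold, and the lost quota is at most $(2/\gamma)\cdot2\delta k_n=\varepsilon k_n$. □

*Algorithm:* A part is *active* if its anchor is $o$ or a chosen base. A *piece* is a tree of an active part.

**Algorithm 1: Placement by Reservation and Rounding**

1. Construct $\mathcal T$ and $P$. Let $H$ be the height bound $d$ or $d+1$ given above.
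2. Compute $z\in P$ by Corollary IV.3, with $\Lambda=|U|$ and $\zeta=\varepsilon/(H+1)$.
3. Independently at each cloud with bases, choose at most one base, choosing $B$ with probability $z_B$.
4. Keep each node $c$ of an active part independently with probability $p_c$. A node is *sampled* if it and all its ancestors in the part are kept.
5. *Accept* each piece independently with probability $1-4\varepsilon$.
6. Discard a part if the sampled nodes of its accepted pieces cost more than $(1-\varepsilon)C$ for either resource.
7. Let $S$ consist of the chosen bases and the sampled nodes in accepted pieces of the remaining parts. Place and schedule its reservations by Lemma IV.1(ii).

**Lemma IV.5.** For every $z\in P$, steps 3–7 produce a feasible list with $\mathbb Ef(S)\ge(1-5\varepsilon)F(z)$. Every large cloud has at least $\varepsilon R_n$ storage left unused.

*Proof.* Feasibility and the unused storage follow from step 6 and (M1), applied below a base to the layers that the base does not already store.

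Let $Y$ consist of $o$, the chosen bases and all sampled nodes. We first show that $\mathbb Ef(Y)\ge F(z)$. The two experiments differ only in whether the bases of a cloud are chosen independently or exclusively. Change one cloud at a time, conditioning on its sets $Y_B$ and on the set $A$ obtained at the other clouds. By submodularity, independent choices gain at most $\sum_Bz_Bf(Y_B\mid A)$ in expectation. The exclusive choice gains exactly this amount.

Now condition on the chosen bases, so that all remaining coins are independent. For a node $w$ of an active part, let $J_w$ be the event that $w$ is sampled and its piece is accepted. When $\Pr[J_w]>0$, we claim that

$$\Pr[\text{the part of }w\text{ is discarded}\mid J_w]\le\varepsilon. \tag{9}$$

Fix a resource. If $C=0$, then (7) makes the sampled cost zero almost surely. Otherwise, scale so that $C=1$. Let $Z_i$ be the sampled cost of piece $i$ if it is accepted, and zero otherwise. Suppose $w$ lies in piece $i$.

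Given $J_w$, a node $w'$ of this piece is sampled with probability $z_{w'}/z_v$, where $v$ is the lowest common ancestor of $w$ and $w'$. There are at most $d$ possibilities for $v$, so (8) gives $\mathbb E[Z_i\mid J_w]\le d\gamma$. This holds for every node of every piece, and hence

$$\mathbb EZ_i^2=\sum_{w'\text{ in piece }i}c_{w'}\Pr[J_{w'}]\,\mathbb E[Z_i\mid J_{w'}]\le d\gamma\,\mathbb EZ_i.$$

Let $Z$ be the total cost of the other pieces of the part. It is independent of $J_w$. By (7), its mean is at most $(1-4\varepsilon)(1+\varepsilon)\le1-3\varepsilon$. Its variance is at most $d\gamma$, because the pieces are independent. The inequalities of Markov and Chebyshev give

$$\Pr[Z_i>\varepsilon\mid J_w]+\Pr[Z>1-2\varepsilon]\le\frac{d\gamma}{\varepsilon}+\frac{d\gamma}{\varepsilon^2}\le\frac\varepsilon2.$$

Summing over the two resources proves (9).

Finally, order the nodes with $o$ and the chosen bases first. Let $\Gamma_w$ be the marginal value of $w$ with respect to the nodes of $Y$ that precede it. Then $f(Y)=\sum_{w\in Y}\Gamma_w$, and submodularity gives $f(S)\ge\sum_{w\in S}\Gamma_w$. The chosen bases contribute equally to both sums.

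For a node $w$ of an active part, conditioning on $J_w$ fixes some coins and leaves the others independent. Both $\Gamma_w$ and the indicator that the part is not discarded are nonincreasing functions of those coins. Two such functions are nonnegatively correlated, by Harris's inequality [26]. Since $\Gamma_w$ does not depend on the acceptance coins, (9) yields

$$\mathbb E[\Gamma_w\mathbf 1_{w\in S}]\ge(1-\varepsilon)\,\mathbb E[\Gamma_w\mathbf 1_{J_w}]=(1-\varepsilon)(1-4\varepsilon)\,\mathbb E[\Gamma_w\mathbf 1_{w\in Y}].$$

Summing over $w$ and averaging over the bases completes the proof. □

*Approximation guarantee:* We may assume $\mathrm{OPT}\ge1$, so that $\zeta\le\varepsilon\rho_H\mathrm{OPT}$. Corollary IV.3 and Lemmas IV.4 and IV.5 give

$$\mathbb Ef(S)\ge(1-5\varepsilon)(1-2\varepsilon)\rho_H\mathrm{OPT}\ge(1-7\varepsilon)\rho_H\mathrm{OPT}. \tag{10}$$

*Complexity:* The running time is polynomial in the input size, $|V|$ and $1/\varepsilon$. A large cloud contributes $O(|\mathcal F||U|^2)$ nodes. Any other cloud contributes at most $(2|\mathcal F||U|)^{O(1/\delta)}$ nodes. Together with Theorem III.1, this proves the following.

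**Theorem IV.6.** On instances of depth at most $d$, Algorithm 1 returns a feasible solution of expected value at least $(1-7\varepsilon)\rho_d\mathrm{OPT}$ in each of these cases:

(i) the instance is homogeneous, where the time is polynomial for fixed $d$ and $\varepsilon$;

(ii) the instance is $\varepsilon^4/(16d)$-small, where the time is polynomial in the input size, $d$ and $1/\varepsilon$.

Hence, for every fixed $d$, the threshold is exactly $\rho_d$ both for homogeneous services and for small services.

## V. Extensions to Arbitrary Sizes and Unbounded Depth

### A. Heterogeneous Case

Lemmas IV.4 and IV.5 hold for arbitrary sizes and computation demands. The only change is that choosing a base may now add a level to $\mathcal T$. Taking $H=d+1$ in (10) gives the following.

**Theorem V.1.** For fixed $d$ and $\varepsilon$, every instance of (2) of depth at most $d$ can be approximated within expected ratio $(1-7\varepsilon)\rho_{d+1}$ in polynomial time.

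This does not determine the exact threshold for arbitrary sizes. However, $\rho_{d+1}/\rho_d\to1$, so the algorithm and Theorem III.1 agree asymptotically, including the constant in $2/d$.

### B. Classes of Sharing Structures

Depth can overstate the difficulty, since a long chain of layers offers few choices. We now identify the parameter that determines the threshold.

*Deleting* a layer attaches its children to its parent, or makes them roots if it has no parent. A class $\mathcal C$ of forests is *hereditary* if it is closed under this operation. We assume that its forests have unboundedly many leaves, so that it contains all forests of depth 1. Define

$$d(\mathcal C)=\sup\{d:\ \mathcal C\text{ contains every forest of depth at most }d\},$$

and put $\rho_\infty=0$.

**Theorem V.2.** For every such class $\mathcal C$, Layered SPRS with small services and $\mathcal F\in\mathcal C$ has threshold exactly $\rho_{d(\mathcal C)}$.

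*Proof.* The hardness follows from Theorem III.1. When $d(\mathcal C)=\infty$, apply that theorem at arbitrarily large depths.

Now let $d=d(\mathcal C)$ be finite. The class omits some forest of depth $d+1$. Being hereditary, it also omits, for some $b\ge2$, the complete forest of depth $d+1$ with $b$ roots and $b$ children at each internal node. We assume that the instance is $\min\{\varepsilon^4/(16d),\varepsilon/b\}$-small, and we construct a polynomial-size menu of depth at most $d$.

*Decomposition.* We use a variant of the Strahler ordering. Let $G_1$ be the set of all layers. Let $G_{j+1}$ be the set of layers that have $b$ pairwise incomparable descendants in $G_j$. These sets are ancestor-closed and nested, and $G_2$ contains no service.

Suppose $G_{d+1}$ contained $b$ pairwise incomparable layers. Each would have $b$ incomparable descendants in $G_d$, and so on down to $G_1$. Deleting all other layers would produce the omitted forest, a contradiction.

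Thus $G_{d+1}$ is contained in fewer than $b$ images, and its total size is at most $\varepsilon R_n$ for every $n$. Set the sizes of its layers to zero. This preserves smallness and does not decrease OPT. At the end we store these layers in the space left unused by Lemma IV.5.

A *block* is a connected component of $G_j\setminus G_{j+1}$ for some $j\le d$. Its top layer is not in $G_{j+1}$, so every set of pairwise incomparable layers in the block has size less than $b$.

A *stem* is a nonempty subset of a block that is ancestor-closed within the block. It is determined by its fewer than $b$ lowest layers, and it contains fewer than $b$ services. An *option* for a block is a stem together with a quota for each service in the stem. The option has the size of the stem, carries the corresponding reservations, and has their total load. A block has at most $(2|\mathcal F||U|)^{O(b)}$ options.

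*Menu.* The roots of the menu are the options of those blocks whose top layer has no parent or has its parent in $G_{d+1}$. The children of an option are fresh copies of all options of every block whose top layer has its parent in that option's stem. The index $j$ strictly decreases along each path. So the menu has depth at most $d$ and size $(2|\mathcal F||U|)^{O(bd)}$.

The stems of a selection contain the images of its services, apart from the zero-size layers of $G_{d+1}$. This proves (M1). Conversely, given reservations for distinct services, intersect the union of their images with each block. The nonempty intersections are disjoint stems. With the given quotas they form a selection, which proves (M2).

All clouds are large. For large clouds, Section IV uses only (M1), (M2) and the depth of the menu, and never the depth of $\mathcal F$. Algorithm 1 with this menu therefore runs in polynomial time and satisfies (10) with $H=d$. □

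*Example:* Suppose every service shares a prefix of one of several pretrained networks and adds one private layer. In the resulting forests, each layer has at most one child that is not a leaf. Forests with this property form a hereditary class of unbounded depth. The class contains all forests of depth 2, but not all of depth 3. Its threshold for small services is therefore $\rho_2=1-e^{-(1-1/e)}$. If at most a fixed number of trees have more than one layer, the threshold rises to $\rho_1=1-1/e$.

## VI. Conclusion

We have determined how hard it is to place and schedule services that share layers hierarchically, when requests have equal communication demands. For homogeneous or small services at depth $d$, the threshold is the probability that a critical Poisson branching process survives $d$ generations. For small services, the same sequence classifies all hereditary classes of forests with unboundedly many services. These results also sharpen the diagnosis of [1]: the hardness already holds with ample computation, and the algorithm loses only an arbitrarily small amount by enforcing a computation capacity.

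We have not determined the exact threshold for arbitrary heterogeneous sizes, or treated unequal communication demands. The algorithms are designed to establish the thresholds. Their running times have large exponents, and we have not evaluated them experimentally.
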